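# Approximate convexity of matrix-valued quadratic maps with positive partial transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a quadratic map from $\mathbb R^n$ or $\mathbb C^n$ to the $k\times k$ Hermitian matrices, such that the block matrix of its coefficients and the partial transpose of that matrix are positive semidefinite. We prove that for every matrix $a$ of trace 1 in the convex hull of the image of $\psi$, the image contains a matrix $b$ of trace 1 for which $\operatorname{tr}a(\ln a-\ln b)$ is less than $\gamma+\ln 2$ over $\mathbb R$ and less than $\gamma$ over $\mathbb C$, where $\gamma$ is Euler's constant. These are the optimal constants previously known for diagonal maps. The proof compares the value of $\psi$ at a Gaussian vector with a chi-square random variable by means of operator convex functions. Over $\mathbb C$, for any positive semidefinite coefficient matrix of trace 1, we show that the entropy distance stays bounded under tensor powers, linear substitutions and congruences if and only if that matrix is an undistillable quantum state.

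## 1. Introduction

Let $q_1,\ldots,q_k$ be positive definite quadratic forms on $\mathbb R^n$. Barvinok [Ba14] proved that every probability vector in the convex hull of the image of $x\mapsto(q_1(x),\ldots,q_k(x))$ lies within relative entropy $4.8$ of a probability vector in the image. A probability vector is a diagonal density matrix, and relative entropy is defined for all density matrices. We ask which quadratic maps keep this property when their values do not commute.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $d=\dim_{\mathbb R}\mathbb F$, and let $\operatorname{Herm}_k$ be the space of $k\times k$ complex Hermitian matrices. A *quadratic map* $\psi:\mathbb F^n\to\operatorname{Herm}_k$ is given by
$$\psi(x)=\sum_{i,j=1}^n\overline{x_i}\,x_j\,Q_{ij},$$
where the $k\times k$ matrices $Q_{ij}$ satisfy $Q_{ji}=Q_{ij}^*$, and also $Q_{ji}=Q_{ij}$ if $\mathbb F=\mathbb R$. The block matrix $Q=(Q_{ij})$ is the *coefficient matrix* of $\psi$, and $Q^\Gamma=(Q_{ji})$ is its *partial transpose*. We call $\psi$ a *PPT map* if
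$$Q\succeq0\quad\text{and}\quad Q^\Gamma\succeq0.$$
Over $\mathbb R$ the two conditions coincide. A diagonal map $\operatorname{diag}(q_1,\ldots,q_k)$ is PPT exactly when the forms $q_i$ are positive semidefinite.

For positive semidefinite matrices $a$ and $b$ of trace 1, the *relative entropy* is
$$D(a\|b)=\operatorname{tr}a(\ln a-\ln b),$$
with $D(a\|b)=+\infty$ unless the range of $b$ contains that of $a$. When the two ranges coincide, we also use the *Belavkin–Staszewski entropy*
$$\widehat D(a\|b)=-\operatorname{tr}a\ln\left(a^{-1/2}ba^{-1/2}\right),$$
computed on the common range. One has $D\le\widehat D$, see [HP91].

It is not enough to require that the values of $\psi$ be positive definite. For $\psi(x)=xx^*+\epsilon\|x\|^2I$ on $\mathbb F^2$, the convex hull of the image contains $a=I/2$. Every matrix $b$ of trace 1 in the image has the eigenvalue $\epsilon/(1+2\epsilon)$, so $D(a\|b)\to\infty$ as $\epsilon\to0$. For PPT maps, however, non-commutativity costs nothing.

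Let $\xi_\nu$ be the average of the squares of $\nu$ independent standard real Gaussian variables, and let
$$\beta(\nu)=-\mathbf E\ln\xi_\nu=\ln\frac\nu2-\frac{\Gamma'(\nu/2)}{\Gamma(\nu/2)}.$$
Then $\beta(1)=\gamma+\ln2\approx1.270$ and $\beta(2)=\gamma\approx0.577$. Standard estimates of the digamma function give $1/\nu<\beta(\nu)<2/\nu$.

**(1.1) Theorem.** *Let $\psi:\mathbb F^n\to\operatorname{Herm}_k$ be a PPT map, let $a\in\operatorname{conv}\psi(\mathbb F^n)$ have trace 1, and let $m$ be a positive integer. Then some convex combination $b$ of at most $m$ points of $\psi(\mathbb F^n)$ has trace 1, has the same range as $a$, and satisfies*
$$D(a\|b)\ \le\ \widehat D(a\|b)\ \le\ \beta(dm)-\beta(dmn).$$
*If $m\le n$, no bound on $D(a\|b)$ that is independent of $k$ can be smaller than $\beta(dm)-\beta(dn)$, even for diagonal maps.*

Thus the bound is optimal for $m=1$ and every $n$, and for every $m$ in the limit $n\to\infty$. In particular, if $\Phi$ is a quantum channel whose Choi matrix has positive partial transpose, then for every input state $\rho$ there is a unit vector $x$ with
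$$D\bigl(\Phi(\rho)\,\|\,\Phi(xx^*)\bigr)<\gamma.$$

The closest earlier result is that of Yuan and Parrilo [YP21]. For diagonal maps and $m=1$, they improved Barvinok's constant to $\beta(d)-\beta(dn)$ and showed that it is asymptotically tight. Their argument extends easily to every $m$, where [Ba14] has $15/\sqrt m$. By the monotonicity of relative entropy, it also covers the *separable* maps $\sum_iq_i(x)M_i$, with $q_i\ge0$ and $M_i\succeq0$. It relies on diagonalizing each scalar form $q_i$ by itself. A PPT map need not have such a decomposition even approximately, since in high dimension there are PPT states at nearly maximal trace distance from all separable states [BS10].

We keep the Gaussian rounding of [Ba14] and [YP21], and replace diagonalization by the following comparison theorem. A *standard Gaussian vector* $g\in\mathbb F^n$ is normalized by $\mathbf E\,gg^*=I$, and is circularly symmetric if $\mathbb F=\mathbb C$.

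**(1.2) Theorem.** *Let $\psi:\mathbb F^n\to\operatorname{Herm}_k$ be a PPT map with $\sum_iQ_{ii}=I$. Let $g_1,\ldots,g_m\in\mathbb F^n$ be independent standard Gaussian vectors and let*
$$H=\frac1m\sum_{l=1}^m\psi(g_l).$$
*Then $H$ is almost surely invertible, and*
$$\mathbf E f(H)\ \preceq\ \bigl(\mathbf E f(\xi_{dm})\bigr)\,I$$
*for every operator convex function $f:(0,\infty)\to\mathbb R$ with $\mathbf E|f(\xi_{dm})|<\infty$.*

Equality holds when $n=k=1$. The inequality fails for general convex functions, see Remark 2.4.

A dimension-free bound survives under a weaker hypothesis. We say that $\psi$ is *PPT on planes* if $x\mapsto\psi(Ax)$ is a PPT map for every $n\times2$ matrix $A$ over $\mathbb F$. We write $\Psi(X)=\sum_{i,j}X_{ji}Q_{ij}$ for the linearization of $\psi$, so that $\Psi(xx^*)=\psi(x)$.

**(1.3) Theorem.** *Let $\psi:\mathbb F^n\to\operatorname{Herm}_k$ be PPT on planes.*

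1. *For every $a\in\operatorname{conv}\psi(\mathbb F^n)$ of trace 1 and every positive integer $m$, some convex combination $b$ of at most $m$ points of $\psi(\mathbb F^n)$ has trace 1 and satisfies*
$$D(a\|b)<\frac2{dm}.$$
2. *With $X$ ranging over $n\times n$ matrices over $\mathbb F$, we have*
$$\max_{\|x\|=1}\bigl(\det\psi(x)\bigr)^{1/k}\ \ge\ e^{\beta(dn)-\beta(d)}\max_{X\succeq0,\ \operatorname{tr}X=1}\bigl(\det\Psi(X)\bigr)^{1/k}.$$
*For every $n$, this is the best factor independent of $k$.*

The maximum over $X$ is a convex optimization problem. For diagonal maps, Part (2) is the approximation guarantee of [YP21] for products of quadratic forms on the sphere. Chen and Đoković [CD11] proved a qualitative statement for non-commuting values: if $\mathbb F=\mathbb C$, $Q\succeq0$, $\psi$ is PPT on planes and $\Psi(I)$ is invertible, then some $\psi(x)$ is invertible. Part (2) is a sharp quantitative form of their theorem. We do not know whether $2/(dm)$ in Part (1) can be lowered to $\beta(dm)$.

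Our last result identifies the obstruction to approximate convexity. For a non-zero quadratic map $\phi$ with positive semidefinite values, let
$$\delta(\phi)=\sup_a\,\inf_b\,D(a\|b),$$
where $a$ and $b$ range over the matrices of trace 1 in the convex hull of the image and in the image, respectively. Now let $\mathbb F=\mathbb C$, $Q\succeq0$ and $\operatorname{tr}Q=1$, so that $Q$ is a quantum state on $\mathbb C^n\otimes\mathbb C^k$. The state is *distillable* if local operations and classical communication can turn sufficiently many copies of it into an arbitrarily good approximation of a maximally entangled pair of qubits. Let $\psi^{\otimes r}:\mathbb C^{n^r}\to\operatorname{Herm}_{k^r}$ be the quadratic map with coefficient matrix $Q^{\otimes r}$.

**(1.4) Theorem.** *Let $\psi:\mathbb C^n\to\operatorname{Herm}_k$ have a coefficient matrix $Q\succeq0$ of trace 1. Let $\Delta$ be the supremum of $\delta(\phi)$ over all non-zero maps*
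$$\phi(x)=B^*\,\psi^{\otimes r}(Ax)\,B,$$
*where $r\ge1$ and $A,B$ are complex matrices with $n^r$ and $k^r$ rows. Then $\Delta=+\infty$ if $Q$ is distillable, and $\Delta\le1$ otherwise. If $Q^\Gamma\succeq0$, then $\Delta\le\gamma$.*

According to a recent preprint of Faisal [Fa26], some undistillable states do not have positive partial transpose. Our proofs do not use this.

Section 2 contains the main step, a symmetrization of vector-valued polynomials in Gaussian space, and derives Theorem 1.2 from it. Theorem 1.1 follows in Section 3. In Section 4 we obtain Theorem 1.3 by integration by parts, and in Section 5 we deduce Theorem 1.4.

## 2. Quadratic maps and Hermite polynomials

In this section, expectations of functions on a Euclidean space are taken with respect to the standard Gaussian measure. We regard $\xi_\nu$ as the function $\|y\|^2/\nu$ on $\mathbb R^\nu$.

**(2.1) Lemma.** *Let $\nu$ be a positive integer and let $H:\mathbb R^N\to\operatorname{Herm}_k$ be a quadratic map whose coefficient matrix $Q$ satisfies*
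$$0\preceq Q\preceq\frac1\nu I\quad\text{and}\quad\sum_{i=1}^NQ_{ii}=I.\tag{2.1.1}$$
*Then for every polynomial $v:\mathbb R^N\to\mathbb C^k$ there is a polynomial $w:\mathbb R^\nu\to\mathbb R$ such that*
$$\mathbf E\,w=\|\mathbf E\,v\|,\qquad\mathbf E\,w^2\le\mathbf E\|v\|^2,\qquad\mathbf E\,\xi_\nu w^2\le\mathbf E\langle v,Hv\rangle.$$

*Proof.* Let $V_r$ be the space of polynomials $\mathbb R^N\to\mathbb C^k$ of degree at most $r$ that are orthogonal to all polynomials of degree less than $r$, and let $V_{-1}=\{0\}$. We recall the standard properties of these spaces of Hermite polynomials. The derivative $\partial_i$ maps $V_r$ to $V_{r-1}$, and its adjoint $\partial_i^*=x_i-\partial_i$ maps $V_r$ to $V_{r+1}$. Moreover,
$$\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i,\qquad\text{and}\qquad\sum_i\mathbf E\|\partial_iu\|^2=r\,\mathbf E\|u\|^2\quad\text{for }u\in V_r.$$

Since $Q\succeq0$, the formula
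$$|U|^2=\sum_{i,j}\mathbf E\langle u_i,Q_{ij}u_j\rangle$$
defines a Hilbertian seminorm on $N$-tuples $U=(u_1,\ldots,u_N)$ of polynomials. The matrices $Q_{ij}$ preserve each $V_r$, so tuples with entries in different spaces $V_r$ are orthogonal. We write $\partial u=(\partial_iu)_i$ and $\partial^*u=(\partial_i^*u)_i$.

The commutation relation gives
$$|\partial^*u|^2=\sum_{i,j}\mathbf E\langle u,Q_{ij}\partial_i\partial_j^*u\rangle=\sum_i\mathbf E\langle u,Q_{ii}u\rangle+\sum_{i,j}\mathbf E\langle\partial_ju,Q_{ij}\partial_iu\rangle.$$
Since $Q_{ij}=Q_{ji}$, the last sum is $|\partial u|^2$. Hence, by (2.1.1),
$$|\partial^*u|^2=\mathbf E\|u\|^2+|\partial u|^2\quad\text{and}\quad|\partial u|^2\le\frac r\nu\,\mathbf E\|u\|^2\qquad\text{for }u\in V_r.$$
With $c_j=\sqrt{2j/(2j+\nu)}$, these two relations imply
$$|\partial u|\le c_j|\partial^*u|\quad\text{and}\quad\mathbf E\|u\|^2\ge(1-c_j^2)|\partial^*u|^2\qquad\text{for }u\in V_{2j}.\tag{2.1.2}$$
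Both inequalities are equalities if $Q=I/\nu$.

Write $v=\sum_rv_r$ with $v_r\in V_r$. Since multiplication by $x_i$ is $\partial_i^*+\partial_i$, we have
$$\mathbf E\langle v,Hv\rangle=|\partial^*v+\partial v|^2=\sum_{r\ge0}|\partial^*v_{r-1}+\partial v_{r+1}|^2.\tag{2.1.3}$$
Put $p_j=|\partial^*v_{2j}|$, so that $p_0=\|\mathbf E\,v\|$. Keeping the terms of (2.1.3) with odd $r$, and using the triangle inequality and (2.1.2), we get
$$\mathbf E\langle v,Hv\rangle\ge\sum_{j\ge0}(p_j-c_{j+1}p_{j+1})_+^2,\qquad\mathbf E\|v\|^2\ge\sum_{j\ge0}(1-c_j^2)p_j^2,$$
where $t_+=\max\{t,0\}$. To remove the positive parts, define
$$\rho_0=p_0,\qquad\rho_{j+1}=\min\{p_{j+1},\ \rho_j/c_{j+1}\}.$$
Then $0\le\rho_j\le p_j$, so only finitely many $\rho_j$ are non-zero, and
$$0\le\rho_j-c_{j+1}\rho_{j+1}=(\rho_j-c_{j+1}p_{j+1})_+\le(p_j-c_{j+1}p_{j+1})_+.$$
Consequently,
$$\mathbf E\langle v,Hv\rangle\ge\sum_{j\ge0}(\rho_j-c_{j+1}\rho_{j+1})^2,\qquad\mathbf E\|v\|^2\ge\sum_{j\ge0}(1-c_j^2)\rho_j^2.\tag{2.1.4}$$

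We now realize both sums in (2.1.4) by a scalar polynomial. Consider the case $N=\nu$, $k=1$, $Q=I/\nu$, in which the quadratic map is $\xi_\nu$. From here on, $V_r$ and $|\cdot|$ refer to this case. An element of $V_r$ is determined by its homogeneous part of degree $r$. Let $L_j\in V_{2j}$ be the real polynomial with leading part $\|y\|^{2j}$. Comparing leading parts, we find
$$\partial L_{j+1}=(2j+2)\,\partial^*L_j.\tag{2.1.5}$$
Define
$$w=\sum_{j\ge0}w_{2j},\qquad w_{2j}=(-1)^j\rho_j\frac{L_j}{|\partial^*L_j|}.$$
Since (2.1.2) now holds with equality,
$$|\partial^*w_{2j}|=\rho_j,\qquad|\partial w_{2j}|=c_j\rho_j,\qquad\mathbf E\,w_{2j}^2=(1-c_j^2)\rho_j^2.$$
By (2.1.5), the tuples $\partial^*w_{2j}$ and $\partial w_{2j+2}$ are multiples of $\partial^*L_j$ with coefficients of opposite signs. Applying (2.1.3) to $w$, we obtain
$$\mathbf E\,\xi_\nu w^2=\sum_{j\ge0}(\rho_j-c_{j+1}\rho_{j+1})^2.$$
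Also $\mathbf E\,w^2=\sum_j(1-c_j^2)\rho_j^2$ and $\mathbf E\,w=\rho_0$. Comparison with (2.1.4) finishes the proof. ∎

We will often use the following observation. If $A$ is a matrix over $\mathbb F$ and $B$ is a complex matrix, then the coefficient matrix of $x\mapsto B^*\psi(Ax)B$ and its partial transpose are
$$(A\otimes B)^*Q(A\otimes B)\quad\text{and}\quad(\overline A\otimes B)^*Q^\Gamma(\overline A\otimes B).$$
Hence such transformations preserve both the class of PPT maps and the class of maps that are PPT on planes. In particular, the first class is contained in the second.

**(2.2) Lemma.** *The matrix $H$ of Theorem 1.2, written as a quadratic map of $N=dmn$ standard real Gaussian variables, satisfies (2.1.1) with $\nu=dm$.*

*Proof.* Let $Q$ be the coefficient matrix of $\psi$. We first show that $Q\preceq I$, which is the reduction criterion of [HH99]. For $v=\sum_ie_i\otimes v_i$, put $z_{ij}=e_i\otimes v_j-e_j\otimes v_i$. Then
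$$\|v\|^2-\langle v,Qv\rangle=\sum_{i,j}\bigl(\langle v_j,Q_{ii}v_j\rangle-\langle v_i,Q_{ij}v_j\rangle\bigr)=\sum_{i<j}\langle z_{ij},Q^\Gamma z_{ij}\rangle\ge0.$$
Exchanging $Q$ and $Q^\Gamma$, we also get $Q^\Gamma\preceq I$. This gives the required bounds for $m=1$ and $\mathbb F=\mathbb R$.

For $m=1$ and $\mathbb F=\mathbb C$, write $g_1=Wx$, where $x\in\mathbb R^{2n}$ is a standard Gaussian vector and $W=\frac1{\sqrt2}\begin{pmatrix}I&\sqrt{-1}\,I\end{pmatrix}$. The coefficient matrix of the real quadratic map $x\mapsto\psi(Wx)$ is the average of $(W\otimes I)^*Q(W\otimes I)$ and its partial transpose. It equals
$$\frac12(U\otimes I)^*\begin{pmatrix}Q&0\\0&Q^\Gamma\end{pmatrix}(U\otimes I),\qquad\text{where}\quad U=\begin{pmatrix}W\\ \overline W\end{pmatrix}.$$
Since $U$ is unitary, this matrix lies between $0$ and $I/2$.

For general $m$, the coefficient matrix is the direct sum of $m$ copies of the one just considered, divided by $m$. In every case its diagonal blocks add up to $\mathbf E\,H=I$. ∎

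**(2.3) Proof of Theorem 1.2.** Let $\xi=\xi_{dm}$, and let $G(s)=\mathbf E(\xi+s)^{-1}$ for $s>0$. Given a polynomial $v$, choose $w$ by Lemmas 2.1 and 2.2. By the Cauchy–Schwarz inequality, $(\mathbf E\,w)^2\le G(s)\,\mathbf E(\xi+s)w^2$, and so
$$\|\mathbf E\,v\|^2\le G(s)\,\mathbf E\langle v,(H+sI)v\rangle.\tag{2.3.1}$$
Both sides are continuous in the $L^2$ norm of the Gaussian measure weighted by $1+\|x\|^2$. That measure has finite exponential moments, so polynomials are dense in its $L^2$ space. Therefore (2.3.1) holds for all bounded measurable $v$.

Let $e$ be a unit eigenvector of $\mathbf E(H+sI)^{-1}$, with eigenvalue $\theta>0$. For $v=(H+sI)^{-1}e$, inequality (2.3.1) reads $\theta^2\le G(s)\theta$. Thus
$$\mathbf E(H+sI)^{-1}\preceq G(s)I.\tag{2.3.2}$$
The projection onto $\ker H$ is at most $s(H+sI)^{-1}$, and $sG(s)\to0$ as $s\to0$. Hence $H$ is almost surely invertible.

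Consider the non-negative functions
$$f_s(t)=\frac{(t-1)^2}{t+s}=t-2-s+\frac{(1+s)^2}{t+s}.\tag{2.3.3}$$
Since $\mathbf E\,H=I$ and $\mathbf E\,\xi=1$, inequality (2.3.2) gives $\mathbf Ef_s(H)\preceq(\mathbf Ef_s(\xi))I$ for $s>0$. By monotone convergence, the same holds for $s=0$, where the right side may be infinite. Multiplying by $s$ and letting $s\to\infty$, we obtain it for the function $(t-1)^2$ as well.

Every operator convex function on $(0,\infty)$ can be written as
$$f(t)=f(1)+f'(1)(t-1)+c(t-1)^2+\int_{[0,\infty)}f_s(t)\,d\lambda(s)$$
with $c\ge0$ and a positive measure $\lambda$, see [LR99] and formula (2.2) of [HM17]. Tonelli's theorem completes the proof. ∎

**(2.4) Remark.** Let $\Pi_\epsilon$ be the spectral projection of $H$ for the interval $[0,\epsilon]$. Then $\Pi_\epsilon\preceq2\epsilon(H+\epsilon I)^{-1}$, and by convexity $G(\epsilon)\le\mathbf E(\xi_1+\epsilon)^{-1}\le\sqrt{\pi/(2\epsilon)}$. Hence, under the hypotheses of Theorem 1.2, we have the dimension-free small ball estimate
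$$\mathbf E\,\Pi_\epsilon\preceq\sqrt{2\pi\epsilon}\,I.$$

Ordinary convexity of $f$ is not enough in Theorem 1.2. For $x\in\mathbb R^2$, let $\psi(x)$ be the compression of multiplication by $(x_1\cos\theta+x_2\sin\theta)^2$ to the span of $1,\cos2\theta,\sin2\theta$ in $L^2(d\theta/2\pi)$. This is a PPT map with $\sum_iQ_{ii}=I$. For $m=1$ and the constant function $e=1$, we have
$$\mathbf E\langle e,f(H)e\rangle=\mathbf Ef(\eta),\qquad\text{where}\quad\eta=\left(1\pm\tfrac1{\sqrt2}\right)\xi_2$$
and the sign is uniform and independent of $\xi_2$. Here $\mathbf E\,\eta^2=3=\mathbf E\,\xi_1^2$. If the theorem held for all $f(t)=t^2\pm h(t)$, with $h$ smooth, compactly supported and $|h''|\le2$, then $\eta$ and $\xi_1$ would have the same distribution. But $\eta$ has a bounded density and $\xi_1$ does not.

## 3. Proof of Theorem 1.1

**(3.1) A random convex combination.** The following construction works for any map $\psi$ that is PPT on planes, and we use it again in Section 4.

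Since $a$ lies in the convex hull of the image, $a=\Psi(TT^*)$ for some $n\times n$ matrix $T$ over $\mathbb F$. The map $\phi(x)=\psi(Tx)$ has positive semidefinite values and satisfies $\mathbf E\,\phi(g)=a$. If $au=0$, then the continuous non-negative function $x\mapsto\langle u,\phi(x)u\rangle$ has mean zero, so $\phi(x)u=0$ for all $x$. We may therefore restrict all values of $\phi$ to the range of $a$ and assume that $a\succ0$.

For independent standard Gaussian vectors $g_1,\ldots,g_m$, put
$$H=\frac1m\sum_{l=1}^m\phi(g_l),\qquad\tau=\operatorname{tr}H,\qquad b=\frac H\tau=\frac1m\sum_{l=1}^m\psi\left(\frac{Tg_l}{\sqrt\tau}\right).$$
Almost surely $\tau>0$, and then $b$ is a convex combination of at most $m$ points of the image, with $\operatorname{tr}b=1$.

The function $\tau$ is a positive semidefinite quadratic form of mean 1 in $dmn$ real Gaussian variables. In suitable coordinates $\tau=\sum_i\lambda_ix_i^2$, with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The expectation $\mathbf E\ln\tau$ is a finite, concave and symmetric function of the $\lambda_i$. As in Proposition 4.5 of [YP21], it is largest when they are all equal, so
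$$\mathbf E\ln\tau\le-\beta(dmn).\tag{3.1.1}$$

**(3.2) The upper bound.** Let $\psi$ be a PPT map. Then Theorem 1.2 applies to $x\mapsto a^{-1/2}\phi(x)a^{-1/2}$ and the operator convex function $-\ln t$. Hence $K=a^{-1/2}Ha^{-1/2}$ is almost surely invertible and $-\mathbf E\ln K\preceq\beta(dm)I$. Since
$$\widehat D(a\|b)=-\operatorname{tr}a\ln K+\ln\tau,$$
inequality (3.1.1) gives
$$\mathbf E\,\widehat D(a\|b)\le\beta(dm)-\beta(dmn).$$
Some outcome therefore has all the required properties.

**(3.3) The lower bound.** We use forms spread evenly over the sphere, as [YP21] does for $m=1$. Let $u_1,u_2,\ldots$ be an equidistributed sequence of unit vectors in $\mathbb F^n$. Fix $\epsilon>0$ and let
$$\psi=\operatorname{diag}(q_1,\ldots,q_k),\qquad q_i(x)=|\langle u_i,x\rangle|^2+\epsilon\|x\|^2.$$
The matrix $a=I/k$ is a positive multiple of $\Psi(I)$, so it lies in the convex hull of the image. A convex combination $b$ of $m$ points of the image with $\operatorname{tr}b=1$ has the form $\Psi(X)/\operatorname{tr}\Psi(X)$, where $X\succeq0$, $\operatorname{tr}X=1$ and $\operatorname{rank}X\le m$. Then
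$$D(a\|b)=\ln\Bigl(\frac1k\sum_{i=1}^k\langle u_i,Xu_i\rangle+\epsilon\Bigr)-\frac1k\sum_{i=1}^k\ln\bigl(\langle u_i,Xu_i\rangle+\epsilon\bigr).$$
By equicontinuity, as $k\to\infty$ this converges uniformly in $X$ to
$$\ln\Bigl(\frac1n+\epsilon\Bigr)-\mathbf E\ln\bigl(\langle u,Xu\rangle+\epsilon\bigr),\tag{3.3.1}$$
where $u$ is a uniformly random unit vector.

Expression (3.3.1) is a convex symmetric function of the $m$ largest eigenvalues of $X$. It is therefore smallest at $X=P/m$, where $P$ is an orthogonal projection of rank $m$. As $\epsilon\to0$, its minimum tends to
$$-\mathbf E\ln\Bigl(\frac nm\|Pu\|^2\Bigr)=-\mathbf E\ln\frac{\|Pg\|^2}m+\mathbf E\ln\frac{\|g\|^2}n=\beta(dm)-\beta(dn),$$
where we have written $u=g/\|g\|$. ∎

## 4. Proof of Theorem 1.3

If $\psi$ is only PPT on planes, the seminorm of Section 2 is not available. We use a trace inequality that involves two vectors at a time.

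**(4.1) Lemma.** *Let $\psi:\mathbb F^n\to\operatorname{Herm}_k$ be PPT on planes and let $g_1,\ldots,g_m$ be independent standard Gaussian vectors. For $s>0$, put*
$$H=\frac1m\sum_{l=1}^m\psi(g_l),\qquad a=\mathbf E\,H,\qquad R=(H+sI)^{-1}.$$
*Then*
$$\mathbf E\operatorname{tr}(a-H)R\ \le\ \frac2{dm}\,\mathbf E\operatorname{tr}aRHR,$$
*with equality if $n=k=1$.*

*Proof.* Suppose that a block matrix $\begin{pmatrix}A&C\\C^*&B\end{pmatrix}$ and its partial transpose are positive semidefinite. Conjugating the partial transpose by $\begin{pmatrix}0&I\\-I&0\end{pmatrix}$ shows that $\begin{pmatrix}B&-C\\-C^*&A\end{pmatrix}\succeq0$. Hence
$$0\le\operatorname{tr}\begin{pmatrix}A&C\\C^*&B\end{pmatrix}\begin{pmatrix}B&-C\\-C^*&A\end{pmatrix}=2\operatorname{tr}AB-2\operatorname{tr}CC^*.$$
This inequality is known, see [Li15]. Put $\psi(x,y)=\sum_{i,j}\overline{x_i}y_jQ_{ij}$. Applying the inequality to the coefficient matrix of the PPT map $(z_1,z_2)\mapsto R^{1/2}\psi(z_1x+z_2y)R^{1/2}$, with $R$ held fixed, we get
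$$\operatorname{tr}\psi(x,y)R\,\psi(x,y)^*R\le\operatorname{tr}\psi(x)R\,\psi(y)R\qquad\text{for all }x,y\in\mathbb F^n.\tag{4.1.1}$$
If $n=k=1$, this is an equality.

Regard $H$ as a homogeneous quadratic function of $dmn$ standard real Gaussian variables $x_\alpha$. Then $\sum_\alpha x_\alpha\partial_\alpha H=2H$ and $\sum_\alpha\partial_\alpha^2H=2a$, so $2(H-a)=\sum_\alpha\partial_\alpha^*\partial_\alpha H$. The matrix $R$ is bounded and $\partial_\alpha R=-R(\partial_\alpha H)R$. Integration by parts gives
$$\mathbf E\operatorname{tr}(a-H)R=\frac12\sum_\alpha\mathbf E\operatorname{tr}(\partial_\alpha H)R(\partial_\alpha H)R.$$

Let $C_{li}=\psi(g_l,e_i)$. Over $\mathbb R$, these matrices are Hermitian and the derivatives of $H$ are $2C_{li}/m$. Over $\mathbb C$, the derivatives are $(hC_{li}+\overline hC_{li}^*)/m$ with $h=1/\sqrt2$ and $h=\sqrt{-1}/\sqrt2$. The terms containing $h^2$ or $\overline h^{\,2}$ cancel in the sum over these two values. In both cases,
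$$\mathbf E\operatorname{tr}(a-H)R=\frac2{dm^2}\sum_{l,i}\mathbf E\operatorname{tr}C_{li}RC_{li}^*R.$$
It remains to apply (4.1.1) to each term and to use $\sum_l\psi(g_l)=mH$ and $\sum_i\psi(e_i)=a$. ∎

**(4.2) Proof of Part (1).** Let $a\succ0$, $H$, $\tau$ and $b$ be as in (3.1), and write $R_s=(H+sI)^{-1}$. For $\epsilon>0$,
$$\ln(H+\epsilon I)=\ln(1+\epsilon)I+\int_\epsilon^\infty\Bigl(\frac I{1+s}-R_s\Bigr)ds.$$
The integrand has norm at most $\|H-I\|/(s(1+s))$, which justifies the use of Fubini's theorem below. Since $\mathbf E\operatorname{tr}(H-a)=0$, Lemma 4.1 applied to $\phi$ gives
$$\mathbf E\operatorname{tr}(H-a)\ln(H+\epsilon I)=\int_\epsilon^\infty\mathbf E\operatorname{tr}(a-H)R_s\,ds\le\frac2{dm}\,\mathbf E\operatorname{tr}aHR_\epsilon\le\frac2{dm}.$$
The function $H\mapsto\operatorname{tr}H\ln H$ is convex, so
$$\mathbf E\operatorname{tr}H\ln(H+\epsilon I)\ge\mathbf E\operatorname{tr}H\ln H\ge\operatorname{tr}a\ln a.$$
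Combining the two estimates, we obtain
$$\operatorname{tr}a\ln a-\mathbf E\operatorname{tr}a\ln(H+\epsilon I)\le\frac2{dm}.$$
Let $\epsilon$ decrease to $0$. Since $a\succ0$, monotone convergence shows that $H$ is almost surely invertible and that the inequality holds with $\epsilon=0$. By (3.1.1),
$$\mathbf E\,D(a\|b)=\mathbf E\operatorname{tr}a(\ln a-\ln H)+\mathbf E\ln\tau\le\frac2{dm}-\beta(dmn)<\frac2{dm}.$$
Some outcome gives the required matrix $b$. ∎

**(4.3) Proof of Part (2).** Let the maximum over $X$ be attained at $X=TT^*$, and put $a=\Psi(X)$. We may assume that $a\succ0$, since otherwise the maximum is zero. For a standard Gaussian vector $g$, let
$$K=a^{-1/2}\psi(Tg)a^{-1/2},\qquad F(s)=\frac1k\,\mathbf E\operatorname{tr}(K+sI)^{-1},\qquad G(s)=\mathbf E(\xi_d+s)^{-1}.$$
Then $\mathbf E\,K=I$. Lemma 4.1 with $m=1$, together with its case of equality, gives
$$(1+s)F(s)-1\le\frac2d\bigl(sF(s)\bigr)',\qquad(1+s)G(s)-1=\frac2d\bigl(sG(s)\bigr)'.$$
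Thus $y(s)=s(F(s)-G(s))$ satisfies
$$y'(s)\ge\frac d2\Bigl(1+\frac1s\Bigr)y(s),$$
and so $y(s)s^{-d/2}e^{-ds/2}$ is non-decreasing. Since $|y(s)|\le1$, this function tends to $0$ as $s\to\infty$. It follows that $F(s)\le G(s)$ for all $s>0$.

For the functions (2.3.3), we conclude that $\frac1k\mathbf E\operatorname{tr}f_s(K)\le\mathbf Ef_s(\xi_d)$. We integrate this inequality using the identity
$$t-1-\ln t=\int_0^\infty\frac{f_s(t)}{(1+s)^2}\,ds,$$
in which both sides are infinite at $t=0$. We find that $K$ is almost surely invertible and
$$\frac1k\,\mathbf E\ln\det K\ge-\beta(d).$$

The form $\|Tg\|^2$ has mean 1, so $\mathbf E\ln\|Tg\|^2\le-\beta(dn)$ as in (3.1.1). For the unit vector $x=Tg/\|Tg\|$, we obtain
$$\mathbf E\,\frac1k\ln\det\psi(x)=\frac1k\ln\det a+\frac1k\,\mathbf E\ln\det K-\mathbf E\ln\|Tg\|^2\ge\frac1k\ln\det a-\beta(d)+\beta(dn),$$
which proves the inequality.

For the maps of (3.3), the difference $\frac1k\ln\det\Psi(I/n)-\frac1k\ln\det\psi(x)$ converges, uniformly over unit vectors $x$, to (3.3.1) with $X=xx^*$. As $\epsilon\to0$, that expression tends to $\beta(d)-\beta(dn)$. Hence the factor cannot be improved. ∎

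## 5. Proof of Theorem 1.4

We use two standard facts about distillation. First, an operation performed by local operations and classical communication has the form
$$Y\longmapsto\sum_i(A_i\otimes B_i)^*Y(A_i\otimes B_i).\tag{5.1}$$
Second, a state $Q$ is undistillable if and only if
$$\bigl\langle z,(Q^{\otimes r})^\Gamma z\bigr\rangle\ge0\tag{5.2}$$
for all $r\ge1$ and all $z=x_1\otimes y_1+x_2\otimes y_2$ with $x_1,x_2\in\mathbb C^{n^r}$ and $y_1,y_2\in\mathbb C^{k^r}$. See [HHH98], and Lemmas 1 and 2 of [D+00].

Suppose that $Q$ is undistillable. If $A$ has two columns, then every vector in the range of $\overline A\otimes I$ has the form required in (5.2). Since also $Q^{\otimes r}\succeq0$, the map $\psi^{\otimes r}$ is PPT on planes. The same is then true of every map $\phi$ in the theorem, and Part (1) of Theorem 1.3 with $d=2$ and $m=1$ gives $\delta(\phi)\le1$. If $Q^\Gamma\succeq0$, then every such $\phi$ is a PPT map, and Theorem 1.1 gives $\delta(\phi)\le\gamma$.

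Suppose now that $Q$ is distillable, and let $\omega=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. For every $\epsilon>0$, some operation (5.1) takes some $Q^{\otimes r}$ to a state $Z$ on $\mathbb C^2\otimes\mathbb C^2$ with $\langle\omega,Z\omega\rangle\ge1-\epsilon$. At least one non-zero summand of (5.1), rescaled to have trace 1, satisfies the same inequality. This summand is the coefficient matrix of a map $\phi_\epsilon:\mathbb C^2\to\operatorname{Herm}_2$ of the form allowed in the theorem.

As $\epsilon\to0$, these coefficient matrices converge to $\omega\omega^*$. Hence $\phi_\epsilon(x)$ converges, uniformly on the unit sphere, to $\frac12\overline x\,x^T$, a matrix of rank 1 and trace $1/2$. It follows that $\det b\to0$ uniformly over the matrices $b$ of trace 1 in the image of $\phi_\epsilon$.

The matrix $a_\epsilon=\phi_\epsilon(e_1)+\phi_\epsilon(e_2)$ has trace 1, lies in the convex hull of the image, and converges to $I/2$. For small $\epsilon$ we have $a_\epsilon\succeq I/4$. Since $-\ln b\succeq0$, we obtain
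$$D(a_\epsilon\|b)\ge-\ln2-\frac14\ln\det b.$$
Thus $\delta(\phi_\epsilon)\to\infty$, and $\Delta=+\infty$. ∎
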